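# The Sharp Threshold for Local Convergence of Newton's Method on KKT Systems of Nonsmooth Variational Inequalities

Claude

*Autonomous unpublished manuscript*

We study the generalized Newton method on the KKT system of a semismooth variational inequality whose constraints are convex, twice continuously differentiable, and satisfy Slater's condition. Let $\alpha>0$ be the monotonicity modulus of the Lagrangian map at the solution, minimized over the multipliers, and let $L$ be the diameter of the set of multiplier-weighted constraint Hessians. If $L<\sqrt5\,\alpha$, the method converges locally, and we find its exact worst-case linear rate. The constant $\sqrt5$ cannot be increased. For any larger constant there is a strongly convex program with semismooth gradient, four variables and two quadratic constraints on which the method, run with limiting Jacobians, fails to converge to the solution from every other starting point and every initial multiplier.

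## 1. INTRODUCTION

Let $K=\{x\in R^n: g(x)\le 0\}$, where the components of $g:R^n\to R^m$ are convex and twice continuously differentiable, and $g(\hat x)<0$ for some $\hat x$. Let $F:R^n\to R^n$ be locally Lipschitzian, and let $x^*\in K$ solve the problem VI$(K,F)$:

$$(y-x^*)^TF(x^*)\ge0,\qquad\forall y\in K. \tag{1}$$

Jiang and Qi [9, Theorem 4.1] proved that the generalized Newton method for (1) converges locally and superlinearly if $F$ is semismooth at $x^*$ and its generalized Jacobians there are positive definite. Their subproblems are posed over $K$. To obtain polyhedral subproblems, they proposed in [9, Remark 4.1] to pass to the KKT formulation VI$(C,H)$, where

$$H(x,\pi)=\big(F(x)+\nabla g(x)^T\pi,\ -g(x)\big),\qquad C=R^n\times R^m_+. \tag{2}$$

The map $H$ is not strongly monotone, and they left open whether their theorem can be extended to cover it. When $F$ is a gradient, Newton's method for (2) is sequential quadratic programming (SQP).

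If the multiplier is unique and a second-order condition holds, SQP converges superlinearly. See Bonnans [1] for smooth problems and Izmailov, Kurennoy and Solodov [7] for semismooth ones. For nonunique multipliers, Wright [14] gave an example with two convex quadratic constraints in which an SQP step reduces the error only by a constant factor. Modified methods restore fast convergence [4, 5, 6, 14]; see [15] for a recent account. Izmailov and Solodov [8] studied the slowdown caused by critical multipliers, which cannot occur under our assumptions. Kummer [10] constructed a Lipschitzian equation on which Newton's method fails from almost every starting point, but his function is not semismooth at the solution.

We determine how far the theorem of Jiang and Qi extends to the unmodified method for (2). Let $\Lambda$ be the set of multipliers at $x^*$, which is nonempty and compact. Put $G_\lambda=\sum_i\lambda_i\nabla^2g_i(x^*)$ and

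$$\alpha=\min\{d^T(V+G_\lambda)d:\ \|d\|=1,\ V\in\partial F(x^*),\ \lambda\in\Lambda\},\qquad L=\max_{\lambda,\mu\in\Lambda}\|G_\lambda-G_\mu\|. \tag{3}$$

We assume that $F$ is semismooth at $x^*$ and that $\alpha>0$. Both hold under the hypotheses of [9, Theorem 4.1]. For $\kappa\ge0$, let

$$\rho(\kappa)=\left(\frac{\sqrt{1+16\kappa^2}-1}{8}\right)^{1/2},\qquad\text{so that}\quad 4\rho^4+\rho^2=\kappa^2,\quad\rho(\sqrt5)=1. \tag{4}$$

Section 2 states the algorithm and estimates one step. In Section 3 we prove local convergence, with R-factor at most $\rho(L/\alpha)$, whenever $L<\sqrt5\,\alpha$. In Section 4 we show that neither the factor nor the threshold can be improved. The examples there are nonsmooth and satisfy the hypotheses of [9, Theorem 4.1]. Their lower bounds hold from *every* starting point other than $x^*$, provided the matrices are chosen from $\partial_BF$. The borderline case $L=\sqrt5\,\alpha$ is left open.

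## 2. PRELIMINARY RESULTS

Norms are Euclidean or spectral, and $B[u,v]=u^TBv$. The set $\partial_BF(x)$ consists of the limits of Jacobians at points of differentiability tending to $x$ [12], and $\partial F(x)$ is its convex hull [2]. The map $F$ is *semismooth* at $x$ if, for every $d$, the products $Vd'$ with $V\in\partial F(x+td')$ have a limit as $d'\to d$ and $t\downarrow0$. It is *piecewise smooth* if it is locally a continuous selection of finitely many $C^1$ maps.

**PROPOSITION 2.1** [2, 13], [3, Sections 4.6 and 7.4].

(a) *The maps $\partial_BF$ and $\partial F$ are locally bounded and have closed graphs.*

(b) *Sums of semismooth maps are semismooth. If $F$ is semismooth at $x^*$, it is directionally differentiable there, and $F(x)-F(x^*)-V(x-x^*)=o(\|x-x^*\|)$ uniformly in $V\in\partial F(x)$.*

(c) *A piecewise smooth map $F$ is semismooth. Each $V\in\partial_BF(x)$ is the Jacobian at $x$ of a piece that equals $F$ on an open set whose closure contains $x$.*

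By (c), $\partial_BF$ for a piecewise smooth map can be computed from any dense set of points of smoothness.

Applied to (2), the Newton method of [9] takes the following form. We omit the stopping test.

**ALGORITHM 1.** Step 1. Take $x_0\in R^n$ and $\pi_0\ge0$, and put $k=0$.

Step 2. Write $(x,\pi)=(x_k,\pi_k)$. Select $V=V_k\in\partial F(x)$, put $B=V+\sum_i\pi_i\nabla^2g_i(x)$, and find $(y,\pi')$ such that

$$F(x)+B(y-x)+\nabla g(x)^T\pi'=0,\qquad 0\le\pi'\ \perp\ g(x)+\nabla g(x)(y-x)\le0. \tag{5}$$

Step 3. Put $(x_{k+1},\pi_{k+1})=(y,\pi')$, increase $k$ by one, and return to Step 2.

From now on we translate so that $x^*=0$.

**LEMMA 2.1.** *There is $\delta_0>0$ such that (5) is solvable whenever $\|x\|\le\delta_0$, $\pi\ge0$ and $\operatorname{dist}(\pi,\Lambda)\le\delta_0$. As $x\to0$, its solutions satisfy $y=O(\|x\|)$, $\operatorname{dist}(\pi',\Lambda)\to0$, and*

$$(V+G_\pi)[y,y]+(G_\mu-G_\pi)[x,y]\le\tfrac12(G_\mu-G_{\pi'})[x,x]+o(\|x\|^2),\qquad\forall\mu\in\Lambda. \tag{6}$$

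*These estimates are uniform in $\pi$, $V$ and $\mu$.*

*Proof.* For small $\delta_0$ we have $B[d,d]\ge\frac\alpha2\|d\|^2$ for all $d$. Thus (5) is the KKT system of a strongly monotone affine problem over a polyhedron containing $K$, and it is solvable.

By complementarity and convexity,

$$T:=\pi'^T\nabla g(x)y=\pi'^T(\nabla g(x)x-g(x))\ge-\pi'^Tg(0)\ge0.$$

Multiplying the equation in (5) by $y$ and using semismoothness gives

$$F(0)^Ty+B[y,y]-G_\pi[x,y]+T=o(\|x\|)\|y\|.$$

Next multiply the linearized constraints by $\mu$. Since $\mu^Tg(0)=0$ and $\nabla g(0)^T\mu=-F(0)$, Taylor expansion gives

$$-F(0)^Ty+G_\mu[x,y]-\tfrac12G_\mu[x,x]\le o(\|x\|)(\|x\|+\|y\|).$$

The sum of these two relations is

$$B[y,y]+(G_\mu-G_\pi)[x,y]+T\le\tfrac12G_\mu[x,x]+o(\|x\|)(\|x\|+\|y\|). \tag{7}$$

As $T\ge0$, we obtain $y=O(\|x\|)$. Then $\nabla g(x)^T\pi'$ is bounded by (5). Moreover,

$$\pi'^T\nabla g(x)(\hat x-y)=\pi'^T\big(g(x)+\nabla g(x)(\hat x-x)\big)\le\pi'^Tg(\hat x),$$

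so $\pi'$ is bounded. By (5), its limit points as $x\to0$ lie in $\Lambda$. Finally, Taylor expansion and $g(0)\le0$ give $T\ge\frac12G_{\pi'}[x,x]+o(\|x\|^2)$. Inserting this in (7) proves (6). Q.E.D.

## 3. CONVERGENCE BELOW THE THRESHOLD

The sharp rate comes from an inequality that couples two consecutive steps.

**PROPOSITION 3.1.** *Let $\kappa>L/\alpha$. There is $\delta_1>0$ such that, if $\|x_k\|\le\delta_1$ and $\operatorname{dist}(\pi_k,\Lambda)\le\delta_1$, then the next two steps of Algorithm 1 are defined and*

$$4\|x_{k+2}\|^2+\|x_{k+1}\|^2\le\kappa^2\|x_k\|^2. \tag{8}$$

*Proof.* The steps are defined by Lemma 2.1. Write $x,y,w$ for $x_k,x_{k+1},x_{k+2}$ and $V=V_k$. Let $\lambda,\lambda',\lambda''$ be the points of $\Lambda$ nearest to $\pi_k,\pi_{k+1},\pi_{k+2}$, and put

$$D=G_\lambda-G_{\lambda'},\qquad D'=G_{\lambda'}-G_{\lambda''}.$$

We write $\lesssim$ for an inequality that holds up to $o(1)\|x\|^2$ as $\delta_1\to0$.

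The choices $\mu=\lambda$ and $\mu=\lambda'$ in (6) give

$$(V+G_\lambda)[y,y]\lesssim\tfrac12D[x,x],\qquad(V+G_\lambda)[y,y]\lesssim D[x,y]. \tag{9}$$

Apply the first inequality to both steps. By (3) and Proposition 2.1(a),

$$2\alpha\|y\|^2\lesssim D[x,x],\qquad2\alpha\|w\|^2\lesssim D'[y,y]. \tag{10}$$

In the second inequality of (9), substitute $V+G_\lambda=(V+G_{\lambda''})+D+D'$. Using (3) for $\lambda''$, and then (10), we find

$$\alpha\|y\|^2+2\alpha\|w\|^2\lesssim D[x,y]-D[y,y]. \tag{11}$$

Fix $\kappa_1\in(L/\alpha,\kappa)$ and let $r=\rho(\kappa_1)$. Adding $r^2$ times the first inequality of (10) to (11) yields

$$\alpha(1+2r^2)\|y\|^2+2\alpha\|w\|^2\lesssim r^2D[x,x]+D[x,y]-D[y,y].$$

The right side is the value at $(rx,y)$ of the quadratic form with matrix

$$\begin{pmatrix}1&1/(2r)\\1/(2r)&-1\end{pmatrix}\otimes D.$$

The norm of this matrix is at most $L\sqrt{1+4r^2}/(2r)$, which is at most $\alpha(1+4r^2)/2$ by (4). Hence

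$$(2+4r^2)\|y\|^2+4\|w\|^2\lesssim(1+4r^2)(r^2\|x\|^2+\|y\|^2),$$

that is, $4\|w\|^2+\|y\|^2\lesssim\kappa_1^2\|x\|^2$. Since $\kappa_1<\kappa$, (8) holds for small $\delta_1$. Q.E.D.

**THEOREM 3.1.** *Let $K$ be as in Section 1, let $F$ be semismooth at $x^*$, and suppose that $L<\sqrt5\,\alpha$. If $(x_0,\pi_0)\in C$ is sufficiently close to $\{x^*\}\times\Lambda$, then Algorithm 1 is well defined for all choices $V_k\in\partial F(x_k)$. Moreover, $\operatorname{dist}(\pi_k,\Lambda)\to0$ and*

$$\limsup_{k\to\infty}\|x_k-x^*\|^{1/k}\le\rho(L/\alpha)<1.$$

*Proof.* Fix $\kappa\in(L/\alpha,\sqrt5)$, and put $r=\rho(\kappa)<1$ and

$$P_k=4\|x_{k+1}\|^2+(1+4r^2)\|x_k\|^2.$$

By (4), inequality (8) is equivalent to $P_{k+1}\le r^2P_k$.

By Lemma 2.1, there is $\delta_2\le\delta_1$ such that $\|x_k\|\le\delta_2$ and $\operatorname{dist}(\pi_k,\Lambda)\le\delta_1$ imply $\operatorname{dist}(\pi_{k+1},\Lambda)\le\delta_1$. Start so close that $P_0\le\delta_2^2$ and $\operatorname{dist}(\pi_0,\Lambda)\le\delta_1$. Since $\|x_k\|^2\le P_k$, induction gives $P_k\le r^{2k}P_0$ for all $k$. Thus $x_k\to0$, and therefore $\operatorname{dist}(\pi_k,\Lambda)\to0$. Proposition 3.1 now applies to a tail of the sequence for every $\kappa>L/\alpha$, which gives the stated rate. Q.E.D.

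*Remark 3.1.* When $L=0$, in particular when the multiplier is unique, (8) recovers superlinear convergence; compare [1, 7]. The second inequality of (9) alone gives the sufficient condition $L<\alpha$, which is analogous to the splitting condition of [9, Theorem 4.2].

## 4. LOWER BOUNDS FROM EVERY STARTING POINT

Our example has two constraints with the same gradient at the solution, as in [14]. Its objective contains two special terms. The first has low curvature in two thin cones, and iterates that enter this regime alternate between the cones at a prescribed rate. The second is of higher order and steers every sequence that stays near the solution into the alternation.

Let $\angle(u,v)\in[0,\pi/2]$ be the angle between the *lines* spanned by $u$ and $v$. The angle to a set is the infimum over its elements. For $M>1$, put

$$W_1=\operatorname{diag}(M,\tfrac12,M),\qquad W_2=\operatorname{diag}(\tfrac12,M,M).$$

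**LEMMA 4.1.** *For each $\varepsilon\in(0,\frac12)$ there is $\varepsilon'\in(0,\varepsilon)$ with the following property. For every $M>1$ there is a $C^1$ function $\varphi:R^3\to R$, positively homogeneous of degree two, whose gradient is Lipschitzian, semismooth, and piecewise smooth away from $0$. For $z\ne0$ and $W\in\partial_B\nabla\varphi(z)$:*

(a) *either $\|W-MI\|\le\varepsilon M$, or $W=W_i$ and $\angle(z,e_i)\le\varepsilon$ for some $i\in\{1,2\}$;*

(b) *$W=W_i$ if $\angle(z,e_i)\le\varepsilon'$, for $i=1,2$;*

(c) *$W=MI$ if $\angle(z,\{e_1,e_2\})>\varepsilon$.*

*Proof.* Let $h\ge0$ be even, positively homogeneous of degree one, smooth away from $0$, positive at $e_1$, and zero where $\angle(z,e_1)\ge\varepsilon$. For small $\eta>0$, define the Huber-type function

$$\Phi_1(z)=\tfrac12\left[z_2^2-(z_2-\eta h(z))_+^2-(-z_2-\eta h(z))_+^2\right].$$

It vanishes where $h=0$. On $\{|z_2|<\eta h\}$, which is a conic neighbourhood of $\pm e_1$, its Hessian is $e_2e_2^T$. On $\{\pm z_2>\eta h\}$ it equals $\pm\eta z_2h-\eta^2h^2/2$, so its Hessian has norm at most $\varepsilon$ if $\eta$ is small. These three open sets have dense union for small $\eta$.

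Define $\Phi_2$ by exchanging the first two coordinates, and put

$$\varphi=\tfrac M2\|z\|^2-(M-\tfrac12)(\Phi_1+\Phi_2).$$

Proposition 2.1(c) gives (a)–(c), with $\varepsilon'$ independent of $M$. Homogeneity gives $Wz=\nabla\varphi(z)$ for all $W\in\partial\nabla\varphi(z)$, and hence semismoothness at $0$. Q.E.D.

The next lemma prescribes, up to sign and a small angle, the direction of the linearization error of a gradient. The use of small bumps with nearly rank-one derivatives is borrowed from convex integration; see, for example, [11].

**LEMMA 4.2.** *Let finitely many open sets $\mathcal U_i$ cover the unit sphere of $R^4$, let $w_i$ be unit vectors, and let $\beta>0$. There is a $C^1$ function $\psi:R^4\to R$ with $\nabla\psi(0)=0$ whose gradient is $\beta$-Lipschitzian, semismooth, and piecewise smooth away from $0$. For $x\ne0$, $E\in\partial_B\nabla\psi(x)$ and $\sigma=Ex-\nabla\psi(x)$:*

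(a) *$0<\|\sigma\|\le\beta$, and $\angle(\sigma,w_i)\le\beta$ for some $i$ with $x/\|x\|\in\mathcal U_i$;*

(b) *for $\|x\|\le1$, we have $\|E\|=O(\|x\|^{1/3})$, and $\|\sigma\|/\|x\|^{4/3}$ lies between two positive constants.*

*Proof.* Given a unit vector $v$, write $y=y_1v+y'$ with $y'\perp v$, and put $h=\eta(1-\|y'\|^2)$. On the lens $\{|y_1|<2h\}$ define

$$\chi(y)=\begin{cases}h^2-y_1^2/2,&|y_1|\le h,\\(2h-|y_1|)^2/2,&h\le|y_1|<2h,\end{cases}$$

and let $\chi=0$ elsewhere. This function is $C^1$ and piecewise polynomial. On every piece inside the lens its Hessian is $\pm vv^T+O(\eta)$.

For $1\le\|\bar x\|\le2$, choose $i$ with $\bar x/\|\bar x\|\in\mathcal U_i$. Choose $v$ with $\angle(v,w_i)<\beta/2$ and $v^T\bar x\ne0$. On its own lens, the function $\bar\chi(x)=\eta^2\chi((x-\bar x)/\eta)$ satisfies

$$\nabla^2\bar\chi(x)x-\nabla\bar\chi(x)=\pm(v^T\bar x)v+O(\eta).$$

Take $\eta$ so small that this vector is bounded away from zero and is within angle $\beta/2$ of $w_i$. Require also that the closed lens lie in the cone over $\mathcal U_i$ and within distance $1/4$ of $\bar x$. Its dilates by distinct powers of two are then disjoint.

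Finitely many such open lenses, with functions $\chi_1,\dots,\chi_J$, cover the shell $1\le\|x\|\le2$. Put $\omega(r)=\min\{r^{1/3},r^{-1}\}$ and

$$\psi(x)=\nu\sum_{j=1}^JQ^j\sum_{r\in2^{\mathbb Z}}\omega(r)\,r^2\chi_j(x/r).$$

The sum is locally finite away from $0$.

Consider $x\ne0$ outside all boundaries of pieces. It lies in at least one dilated lens, and in at most one for each $j$. The contribution of such a lens to $\sigma$ has norm between two fixed positive multiples of $\nu Q^j\|x\|\omega(\|x\|)$. Its Hessian is $O(\nu Q^j\omega(\|x\|))$. For large $Q$, the contribution with the largest $j$ dominates the sum of the others by any prescribed factor. This gives the angle bound and (b). Since $\omega(r)$ and $r\omega(r)$ are bounded, a small $\nu>0$ gives $\|\sigma\|\le\beta$ and $\|E\|\le\beta$.

By Proposition 2.1(c), these estimates extend to all $x\ne0$. Finally, $\psi(x)=O(\|x\|^{7/3})$, $\nabla\psi(x)=O(\|x\|^{4/3})$, and $E\to0$ as $x\to0$. This proves the assertions at the origin. Q.E.D.

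We now choose the directions. For $b>0$ and $a>c>2b^2$, let

$$\Delta=\begin{pmatrix}a&b&0\\b&-c&0\\0&0&\ell\end{pmatrix},\qquad A=\begin{pmatrix}\frac12&-\frac b2&0\\-\frac b2&c+\frac12&0\\0&0&1\end{pmatrix}, \tag{12}$$

where $\ell$ is the positive eigenvalue of the upper $2\times2$ block of $\Delta$. Both $A$ and $A+\Delta$ are positive definite. The eigenvalues of $\Delta$ are $\ell,\ell,-\ell'$, with $0<\ell'=\ell-(a-c)<\ell$. Writing $N(z)=\Delta[z,z]$ and diagonalizing, we see that

$$z\ne0,\ N(z)\ge0\quad\Longrightarrow\quad N(\Delta z)>0. \tag{13}$$

Also,

$$N(\Delta^{-1}e_1)=\frac c{ac+b^2}>0,\qquad N(\Delta^{-1}e_2)=\frac{-a}{ac+b^2}<0. \tag{14}$$

**LEMMA 4.3.** *There are $\tau>0$ and compact subsets $Z$, $Z'=Z\cup\{\pm e_1\}$ and $Y\supset Z'$ of the unit sphere of $R^3$, with $\angle(e_1,Z)>2\tau$, such that every unit vector $z$ satisfies:*

- *$N(z)>2\tau$ if $\angle(z,Y)\le2\tau$;*
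- *$N(z)<-2\tau$ if $\angle(z,e_2)\le2\tau$;*
- *$\Delta z/\|\Delta z\|\in Y$ if $N(z)\ge0$.*

*There are also finitely many pairs $(U,w)$, where the open sets $U$ cover the sphere and the unit vector $w$ is not parallel to $\Delta z$ for any $z\in\overline U$. Each pair has one of the following types.*

I. *For $z\in U$, we have $|N(z)|<2\tau$, and the unit vectors of $\operatorname{span}\{\Delta z,w\}$ lie in $Z$.*

II. *For $z\in U$, we have $\angle(z,Z')<2\tau$, and the unit vectors of $\operatorname{span}\{\Delta z,w\}$ lie in $Y$. Moreover, $\angle(w,Z')>3\tau$ and $w^Te_2\ne0$.*

III. *$U=\{z:N(z)>\tau,\ \angle(z,Z')>\tau\}$ and $w=e_2$.*

IV. *$U=\{z:N(z)<-\tau\}$ and $w=e_1$.*

*Proof.* Call a plane positive if $N$ is positive definite on it. If $N(u)>0$, then $N$ has signature $(+,-)$ on the $\Delta$-orthogonal complement of $u$. Hence $u$ lies in infinitely many positive planes, and their union contains unit vectors with arbitrarily small positive values of $N$.

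Let $\zeta$ be a unit vector with $N(\zeta)=0$. By (13) and (14), $N(\Delta\zeta)>0$ and $\Delta\zeta$ is not parallel to $e_1$. Choose $w$ so that $\operatorname{span}\{\Delta z,w\}$ is a positive plane missing $e_1$ for $z=\zeta$, and hence for all $z$ in a closed neighbourhood of $\zeta$. The interiors of finitely many of these neighbourhoods cover $\{N=0\}$. Let $Z$ consist of the unit vectors in all the corresponding planes. Then $Z$ is compact and misses $\pm e_1$, and $N$ has a positive minimum on $Z'$.

For $\zeta\in Z'$, (13) and the first paragraph provide $w\notin Z'$ such that $\operatorname{span}\{\Delta\zeta,w\}$ is a positive plane. After a small perturbation, $w^Te_2\ne0$. Again take closed neighbourhoods on which the plane stays positive, and a finite subcover of $Z'$. Let $Y$ consist of $Z'$, the unit vectors in these planes, and the vectors $\Delta z/\|\Delta z\|$ with $N(z)\ge0$. This is a compact set on which $N>0$.

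For small $\tau$, all the stated inequalities hold, and the two finite families cover $\{|N|\le\tau\}$ and $\{\angle(\cdot,Z')\le\tau\}$, respectively. Intersect their interiors with $\{|N|<2\tau\}$ and $\{\angle(\cdot,Z')<2\tau\}$ to obtain types I and II. Types III and IV cover the rest of the sphere. For these two types, (14) shows that $w$ is not parallel to $\Delta z$. Q.E.D.

**THEOREM 4.1.** *Let $\kappa>0$ and $0<\gamma<\rho(\kappa)$. There are a strongly convex function $f:R^4\to R$, two convex quadratic constraints satisfying Slater's condition, and $\delta>0$ with the following properties. The map $F=\nabla f$ is Lipschitzian and semismooth everywhere, and $L\le\kappa\alpha$. For every $x_0\ne x^*$, every $\pi_0\ge0$, and all choices $V_k\in\partial_BF(x_k)$, Algorithm 1 is well defined and*

(a) *$x_k\ne x^*$ for all $k$;*

(b) *if $\|x_k-x^*\|\le\delta$ for all large $k$, then $\|x_{k+1}-x^*\|\ge\gamma\|x_k-x^*\|$ for all large $k$.*

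*Proof.* We divide the proof into five parts.

*1. The problem.* Choose $b>\gamma$ and $a>c>2b^2$ in (12) so that $\ell<\kappa$. This is possible because $\ell\to\sqrt{4\gamma^4+\gamma^2}<\kappa$ as $b\to\gamma$ and $a,c\to2\gamma^2$. Fix the objects of Lemma 4.3. We shall take $\varepsilon<\tau$ small, then $M$ large, and finally $\delta$ small.

Write $x=(z,t)\in R^3\times R$, and let $\varphi$ and $\varepsilon'$ be given by Lemma 4.1. Let $\psi$ be given by Lemma 4.2 with $\beta=1/M$ and the following cover:

- for each pair $(U,w)$, the set $\{z\ne0,\ z/\|z\|\in U\}$, with direction $(w,0)$;
- the set $\{|t|>\|z\|\}$, with direction $(e_3,0)$.

Define

$$f(x)=\varphi(z)+t+\tfrac12t^2+\psi(x),\qquad g_1(x)=\tfrac12A[z,z]-t,\qquad g_2(x)=\tfrac12(A+\Delta)[z,z]-t.$$

For large $M$, $f$ is strongly convex with modulus $1/4$, so every subproblem (5) is solvable. The point $(0,1)$ is strictly feasible. The solution is $x^*=0$, and $\Lambda=\{(1-\theta,\theta):0\le\theta\le1\}$. Thus $L=\ell$.

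Put $A_\theta=A+\theta\Delta$. Block inversion gives, uniformly in $\theta\in[0,1]$,

$$(W_1+A_\theta)^{-1}=\frac{e_2e_2^T}{1+(1-\theta)c}+O(1/M),\qquad(W_2+A_\theta)^{-1}=\frac{e_1e_1^T}{1+\theta a}+O(1/M). \tag{15}$$

Since $\partial\nabla\psi(0)=\{0\}$, Lemma 4.1(a) and (15) imply $\alpha\ge1-O(1/M)$. Hence $L\le\kappa\alpha$ for large $M$.

Every $V\in\partial_BF(x)$ has the form $\operatorname{diag}(W,1)+E$, with $W\in\partial_B\nabla\varphi(z)$ and $E\in\partial_B\nabla\psi(x)$. For $z\ne0$ this follows from Proposition 2.1(c). For $z=0$ it follows by taking limits from $z\ne0$, because $F$ is differentiable at no point with $z=0$. Indeed, differentiability there would make the homogeneous map $\nabla\varphi$ the sum of a linear map and a $(1/M)$-Lipschitzian map, contrary to $\|W_1-W_2\|=M-\frac12$.

Write $\pi=s(1-\theta,\theta)$ with $s\ge0$ and $\theta\in[0,1]$, and use primes for the next iterate. Let $\sigma=(\sigma_z,\sigma_t)=Ex-\nabla\psi(x)$. Since $Wz=\nabla\varphi(z)$, system (5) becomes

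$$(W+sA_\theta)z'+(Ex')_z=(sA_\theta-s'A_{\theta'})z+\sigma_z, \tag{16}$$

$$s'=1+t'+(Ex')_t-\sigma_t, \tag{17}$$

$$t'\ge-\tfrac12A_j[z,z-2z'],\qquad j=0,1, \tag{18}$$

with equality in (18) when the corresponding component of $\pi'$ is positive.

Suppose that $x\ne0$ and $x'=0$. Then $s'>0$ by (17), so equality holds in (18) for some $j$, and $z=0$. Now (16) gives $\sigma_z=0$, contrary to Lemma 4.2(a). This proves (a).

*2. The iteration near the solution.* Assume that $\|x_k\|\le\delta$ for all large $k$, and consider only such indices. The $o$-terms below refer to $\delta\to0$ with $\varepsilon$ and $M$ fixed, and they are uniform in $k$. The constants in $O(\varepsilon)$ and $O(1/M)$ depend only on (12) and Lemma 4.3. Other constants may depend on $\varepsilon$ and $M$.

By (17), after one step we have $s,s'\in[\frac12,2]$. Equality in (18) then gives

$$|t'|=O(\|z\|^2+\|z\|\|z'\|),\qquad\|z\|^2=O(\|x'\|).$$

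Together with (16), these estimates yield $x'=O(\|x\|)$, $t'=O(\|x\|^2)$, and

$$\|\sigma\|\le2\|\sigma_z\|=O(\|z\|+\|x'\|)=O(\|x'\|^{1/2}).$$

Thus $s'-1=O(\|x'\|^{1/2})$ by (17). After one more step, both $s-1$ and $s'-1$ are $O(\|x\|^{1/2})$. Equation (16) therefore reduces to

$$(W+A_\theta)z'=v+o(\|z'\|),\qquad v=(\theta-\theta')\Delta z+\tilde\sigma, \tag{19}$$

where $\tilde\sigma=\sigma_z+O(\|x\|^{3/2})$. By Lemma 4.2, $\|\tilde\sigma\|$ is comparable to $\|x\|^{4/3}$. Moreover, $\tilde\sigma$ is within angle $1/M+o(1)$ of the direction attached to some set of the cover containing $x/\|x\|$. We fix such a set for each step.

Comparing the two inequalities in (18) also shows that

$$N(z)>2\Delta[z,z']\ \Rightarrow\ \theta'=0,\qquad N(z)<2\Delta[z,z']\ \Rightarrow\ \theta'=1. \tag{20}$$

*3. The variable $t$ becomes negligible.* Say that a step *cancels* if $\|v\|<c_0\|\tilde\sigma\|$, where $c_0>0$ is a small constant depending only on (12) and Lemma 4.3. A step associated with a pair $(U,w)$ does not cancel, since $\angle(\Delta z,w)$ is bounded away from zero on $U$.

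In a cancelling step, therefore, $\tilde\sigma$ is nearly parallel to $e_3$. Cancellation forces $\theta\ne\theta'$ and $\|\tilde\sigma\|\le2\ell\|z\|$. It also forces $\Delta z$, and hence $z$, to be nearly parallel to $e_3$. Then $W=MI$, $N(z)\ge\frac\ell2\|z\|^2$ and $\|z'\|=O(1/M)\|z\|$. By (20), $\theta'=0$, and so $\theta\ne0$. Consequently two successive steps cannot both cancel.

After a step that does not cancel, $\|z'\|$ is at least a positive multiple of $\|x\|^{4/3}$. As $t'=O(\|x\|^2)$, we get $|t'|=o(\|z'\|)$. The next step is then associated with a pair $(U,w)$ and does not cancel either. By induction, all later steps have a type I–IV and satisfy

$$|t|=o(\|z\|),\qquad\|\tilde\sigma\|=o(\|z\|),\qquad\|v\|\ge c_0\|\tilde\sigma\|. \tag{21}$$

*4. Every sequence reaches a thin cone.* Call a step *special* if $W\in\{W_1,W_2\}$, and *regular* otherwise. By Lemmas 4.1 and 4.3, a special step has type II if $W=W_1$ and type IV if $W=W_2$. Steps of types I and III have $W=MI$.

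In a regular step, (19) gives

$$\|Mz'-v\|\le\big(O(\varepsilon)+O(1/M)+o(1)\big)\|v\|.$$

In view of (21), we may therefore assume that in such a step $z'$ is within angle $\tau$

- of the plane $\operatorname{span}\{\Delta z,w\}$, in all cases;
- of $w$, if $\theta=\theta'$;
- of $\Delta z$, if $|\theta-\theta'|=1$.

Next we claim that

$$\theta'=0\ \text{ for types II and III},\qquad\theta'=1\ \text{ for type IV}. \tag{22}$$

For regular steps this follows from (20), because $\|z'\|=O(1/M)\|z\|$. For special steps, (15) and (19) give

$$|\Delta[z,z']|\le\big(b^2+O(\varepsilon)+O(1/M)+o(1)\big)\|z\|^2.$$

Here $N(z)/\|z\|^2$ equals $a+O(\varepsilon)$ if $W=W_1$, and $-c+O(\varepsilon)$ if $W=W_2$. Since $a,c>2b^2$, (20) again gives (22).

Call an iterate *captured* if $\theta=0$ and $\angle(z,e_2)\le\varepsilon'$. Recall that $M$ is chosen after $\varepsilon'$. The following cases show that capture occurs within a bounded number of steps.

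(i) *Type III, $\theta=0$.* Here $\theta'=0$, $v=\tilde\sigma$, $w=e_2$ and $W=MI$. Hence $\angle(z',e_2)=O(1/M)+o(1)$, and the next iterate is captured.

(ii) *Type II, $\theta=0$.* Again $\theta'=0$ and $v=\tilde\sigma$. If the step is special, then (15) and $w^Te_2\ne0$ show that the next iterate is captured. If it is regular, then $\angle(z',w)\le\tau$. Since $w\in Y$ and $\angle(w,Z')>3\tau$, the next step falls under (i).

(iii) *Type I, any $\theta$.* We have $\angle(z',Z)\le\tau$. The next step thus has type II, and it is regular because $\angle(e_1,Z)>2\tau$. It produces $\theta''=0$ and $\angle(z'',Y)\le\tau$. The step after that falls under (i) or (ii).

(iv) *Type II or III, $\theta=1$.* Here $\theta'=0$ and $v=\Delta z+o(\|z\|)$. If the step is special, then (15) and $b\ne0$ show that the next iterate is captured. If it is regular, then $\angle(z',Y)\le\tau$, and the next step falls under (i) or (ii).

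(v) *Type IV, $\theta=1$.* Here $\theta'=1$, $v=\tilde\sigma$ and $w=e_1$. Whether the step is regular or special, $\angle(z',e_1)\le\tau$. The next step falls under (iv).

(vi) *Type IV, any $\theta$.* As $\theta'=1$, the next step falls under (iii), (iv) or (v).

(vii) *Type II or III, any $\theta$.* As $\theta'=0$, the next step falls under (i), (ii), (iii) or (vi).

These cases are exhaustive, and each leads to capture or to an earlier case.

*5. The alternation.* At a captured iterate, $W=W_2$, $\theta=0$ and $\theta'=1$. By (15), (19) and (21),

$$\|z'+(e_1^T\Delta z)e_1\|\le\big(O(1/M)+o(1)\big)\|z\|,\qquad|e_1^T\Delta z|=(b+O(\varepsilon))\|z\|.$$

Thus $\angle(z',e_1)\le\varepsilon'$. The next step has $W=W_1$ and $\theta''=0$, and in the same way

$$\|z''-(e_2^T\Delta z')e_2\|\le\big(O(1/M)+o(1)\big)\|z'\|,\qquad|e_2^T\Delta z'|=(b+O(\varepsilon))\|z'\|.$$

The resulting iterate is captured again. Since $|t|=o(\|z\|)$, every later step multiplies $\|x\|$ by $b+O(\varepsilon)+O(1/M)+o(1)$. This exceeds $\gamma$ for suitable $\varepsilon$, $M$ and $\delta$, which proves (b). Q.E.D.

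**COROLLARY 4.1.** *Consider the problems satisfying the assumptions of Section 1 and $L\le\kappa\alpha$.*

(a) *If $0<\kappa<\sqrt5$, the supremum of the R-factors of Algorithm 1, over these problems and over sufficiently close starting points, is exactly $\rho(\kappa)$.*

(b) *If $\kappa>\sqrt5$, there are such a problem and $\delta>0$ for which $\limsup_k\|x_k-x^*\|\ge\delta$ for every $x_0\ne x^*$, every $\pi_0\ge0$, and all choices $V_k\in\partial_BF(x_k)$.*

*Proof.* For (a), combine Theorem 3.1 with Theorem 4.1 and let $\gamma\uparrow\rho(\kappa)$. For (b), take $1<\gamma<\rho(\kappa)$ in Theorem 4.1. A sequence that eventually stayed within distance $\delta$ of $x^*$ would have nonzero errors growing geometrically, which is impossible. Q.E.D.

*Remark 4.1.* The example satisfies all hypotheses of [9, Theorem 4.1], so Newton's method applied directly to VI$(K,F)$ converges locally and superlinearly. The failure is caused by the passage to (2). Two constraints are the fewest possible, since with one constraint Slater's condition makes the multiplier unique and $L=0$.

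*Remark 4.2.* The remedy suggested in [9, Remark 4.1] was to require only positive semidefinite and nonsingular generalized Jacobians. This does not suffice. For the problem in Corollary 4.1(b), define $\hat H(u,v)=(H(u)+v,-u)$ and consider VI$(C\times\{0\},\hat H)$. The map $\hat H$ is semismooth, and its generalized Jacobians are

$$\begin{pmatrix}J&I\\-I&0\end{pmatrix},\qquad J\in\partial H(u).$$

They are nonsingular and positive semidefinite at every feasible point, yet the Newton iterates in $u$ are those of Algorithm 1.

*Remark 4.3.* Theorem 3.1 allows every $V_k\in\partial F(x_k)$. Theorem 4.1 covers the choices $V_k\in\partial_BF(x_k)$, as in [12], and makes no claim about other convex combinations. We do not know whether the constant $\sqrt5$ can be increased when $F$ is continuously differentiable.
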